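# The worst-case complexity of the coverage-based Box-Algorithm and its best aligned subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Box-Algorithm of Kuhn and Ruzika represents the nondominated set of a problem with three objectives with coverage error $\delta$. Its known iteration bound is $O(N^{2\log_2 7})$, where $N=L/\delta$ and $L$ is the longest edge of the starting box. We show that the worst case is $\Theta(N^{\log_2 7})$. If every box without a nondominated point may be deleted for free, $\Omega(N^{\log_2(4+\sqrt6)})$ iterations are still needed. We then extend the algorithm to any fixed number $p\ge3$ of objectives and consider all *aligned* subdivision rules. These remove the same regions as the original rule and cut only at the bisecting hyperplanes and at the computed point. With deletion, the best worst-case exponent in this class is exactly $\log_2(p\,2^{p-2}-1)$. For $p\ge5$, every aligned rule therefore needs more subproblems in the worst case than testing all cells of a uniform grid.

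## 1 Introduction

We consider problems of the form

$$(\text{MOP})\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in X,$$

where $p\ge3$ is fixed and $Y:=f(X)$ is nonempty and compact. Constants in asymptotic notation may depend on $p$.

**Definition 1:** A vector $y$ *dominates* $y'$ if $y\le y'$ componentwise and $y\ne y'$. The points of $Y$ that no point of $Y$ dominates form the *nondominated set* $Y_N$. The *coverage error* of a finite set $Rep\subseteq Y$ is $\sup_{y\in Y_N}\min_{z\in Rep}\|y-z\|_\infty$ (Sayın, 2000). ◇

For a box $B=B(l,u)=\{y:l\le y\le u\}$, let $d_i(B):=u_i-l_i$. Its edge lengths in sorted order are $d_{[1]}(B)\ge\dots\ge d_{[p]}(B)$, and $D(B):=d_{[1]}(B)$. We are given a starting box $B^0=B(l^0,u^0)\supseteq Y_N$ and an accuracy $\delta>0$, and we put $L:=D(B^0)$ and $N:=L/\delta$.

Two elementary bounds serve as benchmarks. Coverage error $\delta$ is reached with $\lceil N\rceil^p$ feasibility problems, one for each cell of a uniform grid. Moreover, only $O(N^{p-1})$ cells meet $Y_N$, by a counting argument of the kind used by Papadimitriou and Yannakakis (2000).

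Hamacher et al. (2007) introduced an adaptive Box-Algorithm for two objectives. Kuhn and Ruzika (2014) extended it to three objectives and the coverage error. Their algorithm bisects the two longest edges of a box, minimizes the remaining objective in the lower quarter, and covers the unexplored region by seven boxes. They prove the iteration bound $O(N^{2\log_2 7})$, whose exponent is about $5.61$. As possible improvements, they discuss deleting dominated boxes, other selection rules, and restricting the subproblem to efficient solutions. They also observe that other subdivisions can be used. We know of no smaller upper bound for this algorithm, and of no lower bound beyond the trivial $\Omega(N^2)$.

Other analyses of box methods concern different quantities. Dächert and Klamroth (2015) enumerate a finite set $Y_N\subset\mathbb R^3$ with at most $3|Y_N|-2$ subproblems. Dächert and Teichert (2020) and Eichfelder and Warnow (2022) control the shortest edges of their boxes, which does not bound the coverage error.

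### Our Contribution

We determine how much the bound of Kuhn and Ruzika can be improved by a better analysis and by a better aligned subdivision. The results hold for every selection rule.

| Subdivision rule | Deletion of boxes | Worst-case iterations | Exponent |
|---|---|---|---|
| original, $p=3$ | no | $\Theta(N^{\log_2 7})$ | $2.81$ |
| original, $p=3$ | yes | $\Omega(N^{\log_2(4+\sqrt6)})$ | at least $2.68$ |
| best aligned, $p=3$ | yes | $\Theta(N^{\log_2 5})$ | $2.32$ |
| best aligned, $p\ge4$ | yes | $\Theta(N^{\log_2(p2^{p-2}-1)})$ | $3.91,\ 5.29,\dots$ |

The lower bounds in the last three rows hold on instances with $Y=Y_N$. They are caused by long, thin boxes, which arise from cutting at the computed point and multiply faster than cubes do.

Section 2 describes the algorithms. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 shows that the restriction to aligned rules cannot be dropped.

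## 2 Update Step and Subdivision Rules

The following scheme is that of Kuhn and Ruzika for $p=3$, and its direct extension for larger $p$. It maintains a collection of boxes, initially $\{B^0\}$, and stops when all of them satisfy $D(B)\le\delta$.

An iteration selects a box $B=B(l,u)$ with $D(B)>\delta$ and the direction $t$ of a shortest edge, called the *axis*. The hyperplanes $y_i=\varepsilon_i:=(l_i+u_i)/2$, $i\ne t$, divide $B$ into $2^{p-1}$ *columns*. The *lower column* is
$$Q:=\{y\in B:\ y_i\le\varepsilon_i\text{ for all }i\ne t\}.$$
The objectives are minimized lexicographically, starting with $f_t$, subject to $f(x)\in Q$. Then $B$ is replaced by its *children*:

- If the subproblem is infeasible, the children are the other columns.
- Otherwise its optimal outcome $z$ is added to $Rep$. The children are then finitely many boxes with disjoint interiors, each inside a column, which cover $(Y_N\cap B)\setminus\{z\}$.

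A *rule* specifies the axis and the lexicographic order as functions of $B$, and the children as a function of $(B,z)$. Finally, one outcome from each remaining box that meets $Y$ is added to $Rep$. This gives coverage error at most $\delta$.

**Definition 2:** Let $z$ be interior to $Q$. The hyperplanes $y_i=\varepsilon_i$ ($i\ne t$) and $y_i=z_i$ ($1\le i\le p$) divide $B$ into closed *cells*. A cell is *excluded* if it lies in
$$\{y\in B:y\ge z\}\quad\text{or}\quad\{y\in Q:y_t\le z_t\}.$$

a) A rule is *aligned* if, for all such $z$, every child is a union of cells and the children together consist of exactly the non-excluded cells.

b) A rule is *vertical* if any two children of a box are always weakly separated by a hyperplane $y_j=\text{const}$ with $j\neq t$. ◇

**Example 3:** The *original rule* for $p=3$ takes $t=3$ whenever the third edge is a shortest one. Its children are then

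$$\begin{aligned}
C_1&=[l_1,z_1]\times[z_2,\varepsilon_2]\times[z_3,u_3], & C_2&=[l_1,\varepsilon_1]\times[l_2,z_2]\times[z_3,u_3],\\
C_3&=[\varepsilon_1,u_1]\times[l_2,\varepsilon_2]\times[l_3,z_3], & C_4&=[\varepsilon_1,u_1]\times[l_2,z_2]\times[z_3,u_3],\\
C_5&=[\varepsilon_1,u_1]\times[\varepsilon_2,u_2]\times[l_3,z_3], & C_6&=[l_1,\varepsilon_1]\times[\varepsilon_2,u_2]\times[l_3,z_3],\\
C_7&=[l_1,z_1]\times[\varepsilon_2,u_2]\times[z_3,u_3].
\end{aligned}$$

For the other axes the coordinates are permuted. This rule is aligned but not vertical. ◇

Our new rule uses the standard partition of the complement of an orthant according to the first violated inequality (see, e.g., Jaszkiewicz, 2018). It takes the inequalities in order of decreasing edge length.

**Definition 4:** Number the coordinates so that $d_1(B)\ge\dots\ge d_p(B)$, take $t=p$, and let $P:=\{1,\dots,p-1\}$. For $I\subseteq P$, let $Q_I$ be the column that uses the lower half exactly in the directions in $I$. Thus $Q=Q_P$.

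The *sorted rule* has one child $C_{i,I}\subseteq Q_I$ for each $I\subseteq P$ and $i\in I\cup\{p\}$, except for $(i,I)=(p,P)$. This child has the following intervals:

- In a direction $j\in P\setminus I$, it has $[\varepsilon_j,u_j]$.
- In a direction $j\in I$, it has $[z_j,\varepsilon_j]$ if $j<i$, $[l_j,z_j]$ if $j=i$, and $[l_j,\varepsilon_j]$ if $j>i$.
- In direction $p$, it has $[l_p,z_p]$ if $i=p$, $[z_p,u_p]$ if $I=P$, and $[l_p,u_p]$ otherwise. ◇

**Proposition 5:** *The sorted rule is an aligned and vertical rule with fewer than $m:=(p+1)2^{p-2}$ children.*

**Proof:** There are $(p-1)2^{p-2}+2^{p-1}-1=m-1$ labels. Children in different columns are separated by a bisecting hyperplane. For $i<i'$, the boxes $C_{i,I}$ and $C_{i',I}$ are separated by $y_i=z_i$, and $i<p$.

Let $y\in Q_I$ with $y\not\ge z$, and assume $y_p\ge z_p$ if $I=P$. Then $y\in C_{i,I}$ for the first index $i$ with $y_i<z_i$. This applies to the interior points of non-excluded cells and, by optimality of $z$, to all of $(Y_N\cap B)\setminus\{z\}$. Conversely, for $z$ interior to $Q$, the listed intervals show that each child is a union of non-excluded cells. □

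A deletion procedure is *sound* if it deletes only boxes that contain no nondominated point. The deletion of dominated boxes in (Kuhn and Ruzika, 2014, Algorithms 2 and 3) is sound. Our lower bounds with deletion allow any sound procedure, at no cost.

For upper bounds, the following two *tests* suffice. A new box $B=B(l,u)$ is deleted if

- **(T1)** $B\cap Y=\emptyset$, or
- **(T2)** some point of $Y$ dominates $l$.

Each test takes one lexicographic problem over a box. For (T1) this box is $B$. For (T2), compactness shows that a dominated $l$ is dominated by a point of $Y_N$. Hence (T2) holds exactly if the problem over $B(l^0,l)$ has an optimal outcome different from $l$.

## 3 Properties of the Subdivision Tree

The boxes selected during a run form a rooted tree $T$, and $|T|$ is the number of iterations. The next observation comes from the proof of Theorem 9 in (Kuhn and Ruzika, 2014).

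**Observation 6:** Every grandchild $G$ of $B$ satisfies $D(G)\le D(B)/2$. Indeed, a child of $B$ has at most one edge longer than $D(B)/2$. Such an edge is not a shortest one, so it is bisected next. In particular, $T$ is finite. ◇

**Lemma 7:** *Let $s\ge1$, and let $\Phi$ and $e$ be functions on boxes with $\Phi\ge D^s$ and $e\ge0$. If*
$$\sum_{C\text{ child of }B}\Phi(C)\le\Phi(B)+e(B)\qquad\text{for all }B\in T,\tag{1}$$
*then $|T|\le4M\delta^{-s}$, where $M:=\Phi(B^0)+\sum_{B\in T}e(B)$.*

**Proof:** Let $A\subseteq T$ be a set in which no box is an ancestor of another. Summing (1) over all proper ancestors of members of $A$ gives $\sum_{B\in A}\Phi(B)\le M$.

For $j\ge0$, consider the boxes with $2^j\delta<D(B)\le2^{j+1}\delta$. By Observation 6, a path from the root contains at most two of them. They therefore split into two sets of the above kind, and their number is at most $2M(2^j\delta)^{-s}$. Summing over $j$ proves the claim. □

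**Theorem 8:** *With the original rule, with or without deletion, at most $204\,N^{\log_2 7}$ iterations are performed.*

**Proof:** Let $s:=\log_27$ and $\Phi:=d_1^s+d_2^s+d_3^s$. A bisected direction $i$ contributes at most $7(d_i/2)^s=d_i^s$ to the left side of (1). The axis contributes at most $7d_{[3]}^s$. Since $d_{[3]}^3\le\operatorname{Vol}$, inequality (1) holds with $e:=6\operatorname{Vol}^q$, where $q:=s/3\in(0.93,1)$.

The children have total volume at most $\frac34\operatorname{Vol}(B)$. This is clear for an infeasible subproblem, and otherwise it is Lemma 8 of (Kuhn and Ruzika, 2014). By concavity and $7=8^q$,
$$\sum_C\operatorname{Vol}(C)^q\le7\left(\tfrac3{28}\operatorname{Vol}(B)\right)^q=\left(\tfrac67\right)^q\operatorname{Vol}(B)^q\le\tfrac78\operatorname{Vol}(B)^q.$$
Summing over the levels of $T$ yields $\sum_{B\in T} e(B)\le48L^s$. Lemma 7 applies with $M\le51L^s$. □

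For vertical rules, the tests make boxes with $p-1$ long edges rare.

**Lemma 9:** *Suppose that a vertical rule with a bounded number of children is used with both tests. Then, for every fixed $s>p-1$,*
$$\sum_{B\in T}d_{[p-1]}(B)^s=O(L^s).$$

**Proof:** Fix $0<h\le L$. We count the boxes of $T$ with $d_{[p-1]}\ge h$. By Observation 6, they lie on at most $H:=2\log_2(L/h)+2$ levels.

Let $\Gamma$ be the boundary of the closed set $U:=Y+\mathbb R^p_{\ge}$. Every $B(l,u)\in T$ meets $\Gamma$, since it meets $U$ by (T1) and $l\notin\operatorname{int}U$ by (T2). The root passes both tests automatically.

Let $S$ be the set of points at $\ell_\infty$-distance at most $h$ from $\Gamma\cap B^0$, and let $\mathbf 1:=(1,\dots,1)$. No point of $\Gamma$ exceeds another in all coordinates. Hence $w,\,w+\tau\mathbf 1\in S$ implies $|\tau|\le2h$. The set $S$ lies in a cube of edge $3L$. Integrating in direction $\mathbf 1$ from the $p$ lower facets of this cube gives $\operatorname{Vol}(S)\le2ph(3L)^{p-1}$. Consequently:

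$(*)$ A family of cubes of edge $h$ that meet $\Gamma\cap B^0$ and have disjoint interiors has $O((L/h)^{p-1})$ members.

*Case 1: All edges of $B$ have length at least $h$.* Then $B$ contains a cube of edge $h$ that meets $\Gamma$. Boxes on one level have disjoint interiors, so $(*)$ applies to each level.

*Case 2: Exactly one edge of $B$, in direction $t$, is shorter than $h$.* Let $F$ be the first box on the path from the root to $B$ with $d_t(F)<h$. All boxes on this path from $F$ onwards have axis $t$. By verticality, two such boxes $B$ on the same level and with the same $F$ have projections along $t$ with disjoint interiors. For $F=B^0$, this gives at most $(L/h)^{p-1}$ boxes per level.

Otherwise, all edges of the parent $A$ of $F$ have length at least $h$. Choose a cube of edge $h$ containing a point of $\Gamma\cap B$, with its $t$-th interval inside that of $A$ and its other intervals inside those of $B$. This cube lies in $A$.

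Group the boxes $B$ by the level of $B$, the level of $A$, and the position of $F$ among the children of $A$. There are $O(H^2)$ groups. Two cubes from one group have disjoint interiors: either they lie in different boxes $A$ of the same level, or they share $F$ and their projections have disjoint interiors. So $(*)$ applies to each group.

In total, $O(H^2(L/h)^{p-1})$ boxes satisfy $d_{[p-1]}\ge h$. Taking $h=2^{-j-1}L$ for $j\geq0$, we obtain
$$\sum_{B\in T}d_{[p-1]}(B)^s=O\Big(L^s\sum_{j\ge0}(j+1)^2\,2^{-j(s-p+1)}\Big)=O(L^s).\qquad\square$$

From now on, let
$$\kappa_p:=p\,2^{p-2}-1.$$
We have $\kappa_p>2^{p-1}$ for $p\ge3$, and $\kappa_p>2^p$ for $p\ge5$.

**Theorem 10:** *With the sorted rule and both tests, the number of iterations and the total number of subproblems are $O(N^{\log_2\kappa_p})$.*

**Proof:** Let $s:=\log_2\kappa_p>p-1$ and $\Phi:=\sum_id_i^s$. Consider $B\in T$, with coordinates numbered as in Definition 4, and a direction $a\le p-2$.

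*Claim:* $\sum_Cd_a(C)\le\kappa_p\,d_a(B)/2$, where $C$ ranges over the children of $B$.

This is clear if the subproblem is infeasible. Otherwise put
$$\mu:=\sum_{J\subseteq P\setminus\{a\}}(|J|+1)=p\,2^{p-3}.$$
We count how often each of the three parts of $[l_a,u_a]$ is used by a child $C_{i,I}$.

- The part $[\varepsilon_a,u_a]$ is used when $a\notin I$. There are $\mu$ such labels.
- The part $[z_a,\varepsilon_a]$ is used when $a\in I$ and $i\ne a$. There are $\mu-1$ such labels, because $(p,P)$ is omitted.
- The part $[l_a,z_a]$ is used when $a\in I$ and $i\le a$. There are $\mu$ labels with $a,i\in I$, and one of them, $(p-1,P)$, has $i>a$. At most $\mu-1$ remain.

The sum is thus at most $(2\mu-1)d_a(B)/2$, which proves the claim.

Since $d_a(C)\le d_a(B)/2$, the claim gives
$$\sum_Cd_a(C)^s\le\kappa_p\,(d_a(B)/2)^s=d_a(B)^s.$$
The directions $p-1$ and $p$ contribute at most $e(B):=2m\,d_{[p-1]}(B)^s$ to the left side of (1). Lemmas 7 and 9 now yield $|T|=O(N^s)$. Each iteration solves at most $2m$ subproblems, and (T1) supplies the representative points of the final boxes. □

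## 4 Worst-Case Instances

We first prescribe a part of the subdivision tree and then turn it into an instance.

**Definition 11:** A *plan* for an aligned rule is a finite rooted tree of boxes with axis $p$. Each box $B$ carries a *mark* $z(B)$ in the interior of its lower column. Its successors in the plan are distinct children of $B$ under the rule for $(B,z(B))$. A plan is *stable* if no mark dominates another. ◇

**Lemma 12:** *Given a plan with root $[0,1]^p$, let $Y$ consist of its marks and the points $v^i:=\mathbf 1-e_i$, where $e_1,\dots,e_p$ are the unit vectors. Then the subproblem of each box $B$ of the plan returns $z(B)$. If the plan is stable, then $Y=Y_N$, and $[0,1]^p$ is the smallest box containing $Y_N$.*

**Proof:** Let $y\in Y\setminus\{z(B)\}$ lie in the lower column of $B$. We show that $y_p>z_p(B)$.

Since $p\ge3$, each $v^i$ has a coordinate $j<p$ equal to $1$, whereas $\varepsilon_j<1$. So $y=z(B')$ for some box $B'$. As $y$ is interior to $B'$, the interiors of $B$ and $B'$ meet. Hence one of these boxes is an ancestor of the other.

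Suppose that $B'$ is the ancestor, and let $C$ be its child containing $B$. Since $y\in C$, the box $C$ lies in the lower column of $B'$. Alignment gives $u_p(C)>l_p(C)\ge y_p$. It also gives $u_j(C)\le y_j$ for some $j$, since otherwise $C$ would contain an excluded cell. Thus $j<p$ and $y_j\ge u_j(B)$. This is impossible in the lower column of $B$.

Therefore $y$ is interior to a child of $B$. It lies in no excluded cell of $B$, so $y_p>z_p(B)$.

The last assertion holds because the $v^i$ are incomparable with each other and with all interior points of the cube. □

The set $Y$ is an instance of (MOP), with $X=Y$ and $f$ the identity.

All our constructions start in the same way. Let $B^0=[0,1]^p$ and $\delta<1/4$. Let $K$ be the largest integer with $2^{-K-2}>\delta$, so that $2^K\ge N/8$. Number the objectives so that $B^0$ has axis $p$, and mark $(\frac14,\dots,\frac14,\tau)$ for a small $\tau>0$. The column $Q_\emptyset$ then has just one non-excluded cell,
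$$B_\tau:=[\tfrac12,1]^{p-1}\times[0,\tau].$$
This box is a child under every aligned rule, and its interior points are incomparable with the mark of $B^0$.

It remains to construct large plans with root $B_\tau$ in which all boxes satisfy
$$d_1(B)\ge2^{-K-2}.\tag{2}$$
By Lemma 12, an algorithm without deletion selects every box of such a plan. If the plan is stable, this remains true under sound deletion, because each of its boxes contains a nondominated point.

**Theorem 13:** *For every $p\ge3$, every aligned rule and every $\delta<1/4$, there is a finite instance with $Y=Y_N$ and starting box $[0,1]^p$ on which at least $(N/8)^{\log_2\kappa_p}$ iterations are performed. This holds for every selection rule and every sound deletion procedure.*

**Proof:** Put $\varphi_0:=1/4$, and for $k\ge1$ put $\eta_k:=\varphi_{k-1}/2$ and $\varphi_k:=\varphi_{k-1}\eta_k$. A *window* of $B=B(l,u)$ is a nonempty open interval $W\subseteq(l_p,u_p)$. Define
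$$R_k(B,W):=\prod_{j<p}\big(l_j+\varphi_kd_j(B),\,u_j\big)\times W.$$

*Claim:* Let $W$ be a window of $B$, and let $d_p(B)<\eta_1\cdots\eta_k\min_{j<p}d_j(B)$. Then there is a stable plan with root $B$ and at least $\kappa_p^k$ boxes such that all marks lie in $R_k(B,W)$ and all first edges have length at least
$$2^{-k}d_1(B)\prod_{r<k}(1-\varphi_r).$$

The hypothesis forces $B$ to have axis $p$. For $k=0$, mark a point with $z_j=l_j+d_j(B)/3$ for $j<p$ and $z_p\in W$.

For $k\ge1$, mark a point $z$ with $z_j=l_j+\eta_kd_j(B)$ for $j<p$ and $z_p\in W$. It lies in $R_k(B,W)$ because $\eta_k>\varphi_k$.

*Choice of the children.* Consider the labels $(i,I)$ with $I\subseteq P$ for which either $i\in I\setminus\{1\}$, or $i=p$ and $I\ne P$. Their number is
$$(p-2)2^{p-2}+2^{p-1}-1=\kappa_p.$$
Each label determines a non-excluded cell
$$Z_{i,I}:=\{y\in Q_I:\ y_i\le z_i,\ \ y_j\ge z_j\text{ for all }j\ne i\}.$$
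Let $C$ be the child that contains this cell. Its upper corner exceeds $z$ in every direction $j\ne i$. Since $C$ contains no excluded cell, its $i$-th interval is $[l_i,z_i]$. In particular, different labels give different children.

In a direction $j\in I\setminus\{i\}$, the interval of $C$ is $[l_j,\varepsilon_j]$ or $[z_j,\varepsilon_j]$. In a direction $j\in P\setminus I$, it is $[\varepsilon_j,u_j]$. It follows that $d_j(C)\ge\eta_kd_j(B)$ for all $j<p$, so $C$ satisfies the edge hypothesis for $k-1$. Since $i\ne1$, we also have
$$d_1(C)\ge(\tfrac12-\eta_k)\,d_1(B)=\tfrac12(1-\varphi_{k-1})\,d_1(B).$$

*Choice of the windows.* Choose pairwise disjoint nonempty open intervals $W_{i,I}\subseteq W$, above $z_p$ for $i<p$ and below $z_p$ for $i=p$. For each fixed $i$, place $W_{i,I}$ above $W_{i,I'}$ whenever $|I|>|I'|$. Apply the induction hypothesis to each chosen child $C$ with its window $W_{i,I}$. We have
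$$R_{k-1}(C,W_{i,I})\subseteq R_k(B,W)\cap\operatorname{int}Z_{i,I}.\tag{3}$$
To check this, consider the lower endpoints of the intervals of the set on the left. In direction $i$, if $i<p$, the endpoint is
$$l_i+\varphi_{k-1}\eta_kd_i(B)=l_i+\varphi_kd_i(B).$$
In a direction $j$ where $C$ has the interval $[l_j,\varepsilon_j]$, it is $l_j+\varphi_{k-1}d_j(B)/2=z_j$. In all other directions the inclusion is immediate.

*Stability.* Let $y$ and $y'$ be marks from the plans with labels $(i,I)\ne(i',I')$. By (3), $y$ is smaller than $z$ in coordinate $i$ and larger in all others. So $y$ and $z$ are incomparable.

If $i\ne i'$, then $y_i<z_i<y'_i$ and $y'_{i'}<z_{i'}<y_{i'}$.

If $i=i'$, assume without loss of generality that $y_p>y'_p$. Then $|I|\ge|I'|$, so there is some $j\in I\setminus I'$, and $y_j<\varepsilon_j<y'_j$.

In both cases $y$ and $y'$ are incomparable. This proves the claim.

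Apply the claim to $B_\tau$ with $k=K$ and $\tau<\eta_1\cdots\eta_K/2$. Since $\sum_r\varphi_r<1/2$, we have $\prod_r(1-\varphi_r)>1/2$, so (2) holds. The plan has at least $\kappa_p^K\ge(N/8)^{\log_2\kappa_p}$ boxes. □

For the original rule, larger plans exist.

**Theorem 14:** *Let $p=3$, $\delta<1/4$ and $B^0=[0,1]^3$, and let the original rule be used with any selection rule.*

*a) Without deletion, some finite instance requires at least $(N/8)^{\log_27}$ iterations.*

*b) Some finite instance with $Y=Y_N$ requires at least $(N/8)^{\log_2(4+\sqrt6)}$ iterations under every sound deletion procedure.*

**Proof:** The formulas in Example 3 commute with scaling the third coordinate. We may therefore build a plan in $[\frac12,1]^2\times[0,1]$ as if every box had axis $3$, and scale this coordinate by $\tau$ afterwards. For small $\tau$, the third edge is strictly shortest in each of the finitely many boxes.

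Choose $0<\theta<1/2$ with $\theta^K\ge2^{-K-1}$. Every mark will satisfy $z_1=l_1+\theta d_1(B)$. All seven children then have first edge at least $\theta d_1(B)$, so (2) holds for plans of depth at most $K$.

a) Choose the other coordinates of the marks arbitrarily in the interior of the lower column, and use all seven children up to depth $K$. This gives at least $7^K$ boxes.

b) Let $a_0=b_0=1$ and
$$a_k:=6a_{k-1}+b_{k-1},\qquad b_k:=2a_{k-1}+2b_{k-1}.$$

*Claim:* Let $B$ be a box with nonempty interior and let $W$ be a window of $B$. Then there are stable plans of the following two types, with root $B$, depth at most $k$, and third coordinates of all marks in $W$:

- type A, with at least $a_k$ boxes;
- type $\mathrm B(\beta)$, for any given $\beta>l_2$, with at least $b_k$ boxes and second coordinates of all marks below $\beta$.

For $k=0$ a single mark suffices. Let $k\ge1$. Fix $z_1$ as above, and choose $z_3\in W$ and open intervals in $W$ ordered as
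$$W_2>W_4>W_1>W_7>z_3>W_3>W_6>W_5.$$
In the child $C_i$ we use a plan for $k-1$ with window $W_i$, and we call its set of marks $M_i$.

*Type A.* The boxes $C_3,C_5,C_6,C_7$ do not depend on $z_2$, so we treat them first. Take plans of type A in $C_3,C_5,C_6$. In $C_7$ take type $\mathrm B(\beta')$, where $\beta'>\varepsilon_2$ is the smallest second coordinate in $M_6$. Now choose $z_2\in(l_2,\varepsilon_2)$ below all second coordinates in $M_3$, and take type A in $C_1,C_2,C_4$.

The table lists the sets of marks by decreasing third coordinate. Every later set is strictly larger than every earlier one in one of the first two coordinates, so the plan is stable.

| Set | Later sets larger in coordinate 1 | Later sets larger in coordinate 2 |
|---|---|---|
| $M_2$ | $M_4$ | all others |
| $M_4$ | | all |
| $M_1$ | $\{z\},M_3$ | $M_7,M_6,M_5$ |
| $M_7$ | $\{z\},M_3,M_5$ | $M_6$ |
| $\{z\}$ | $M_3$ | $M_6,M_5$ |
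| $M_3$ | | $M_6,M_5$ |
| $M_6$ | $M_5$ | |

*Type $\mathrm B(\beta)$.* Omit $C_5,C_6,C_7$. Take type $\mathrm B(\beta)$ in $C_3$ and choose $z_2$ as before, so that $z_2<\beta$. Then take type $\mathrm B(\beta)$ in $C_1$ and type A in $C_2,C_4$. All second coordinates are below $\beta$, and the table again shows stability. This proves the claim.

The number $\lambda:=4+\sqrt6$ satisfies $2+2(\lambda-6)=\lambda(\lambda-6)$. By induction, $a_k\ge\lambda^k$ and $b_k\ge(\lambda-6)\lambda^k$. A plan of type A for $k=K$ completes the proof. □

**Remark 15:** In Theorems 13 and 14 b), every feasible solution is efficient. Restricting the lexicographic subproblem to efficient solutions therefore changes nothing. Moreover, the marks are distinct and nondominated, so the same lower bounds hold for $|Rep|$, even after dominated points are filtered out. ◇

## 5 Modifications of the Box-Algorithm

We close by examining two assumptions of the preceding results.

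**Remark 16:** For $p=3$, test (T1) cannot be omitted from Theorem 10. Let $Y=\{v^1,v^2,v^3\}$ and $B^0=[0,1]^3$. Every subproblem on a lower column is infeasible, and (T2) never applies. Three levels replace a cube by $27$ cubes with a quarter of its edge length. This gives $\Omega(N^{\log_427})$ iterations, and $\log_427>\log_25$. ◇

Kuhn and Ruzika also permit subdivisions that are not aligned. These can avoid the lower bound of Theorem 13 by cutting long boxes into more pieces.

**Proposition 17:** *For every $p\ge3$ there is a rule with a bounded number of children which, with both tests, solves $O(N^s)$ subproblems for every fixed $s>p-1$.*

**Proof:** Apply the sorted rule to $B$. Then divide each child into $m$ equal parts in every direction $j<p$ in which it is longer than $D(B)/m$. The resulting rule is vertical and has at most $m^p$ children.

If $d_{[p-1]}(B)\le D(B)/m$, there are at most $m^{p-1}$ children, each with $D(C)\le D(B)/m$. Hence $\sum_CD(C)^s\le D(B)^s$.

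Otherwise, $\sum_CD(C)^s\le m^pD(B)^s\le m^{p+s}d_{[p-1]}(B)^s$.

Thus (1) holds with $\Phi=D^s$ and $e=m^{p+s}d_{[p-1]}^s$, and Lemmas 7 and 9 apply. □

No exponent below $p-1$ is possible, since the simplex $\{y\ge0:\sum_iy_i=1\}$ needs $\Omega(N^{p-1})$ representative points.

## 6 Conclusion and Future Research

By Theorems 8 and 14, the basic Box-Algorithm has worst-case exponent $\log_27$, half of the previously known bound. Sound deletion and the choice of selection rule can lower it by less than $0.12$. By Theorems 10 and 13, the best exponent for aligned rules with sound deletion is $\log_2(p2^{p-2}-1)$, and the sorted rule attains it. This exponent exceeds $p-1$ for all $p\ge3$ and exceeds $p$ for all $p\ge5$.

We have not determined the exact exponent of the original rule with deletion. It lies between $\log_2(4+\sqrt6)$ and $\log_27$. Our lower bounds also do not cover the trimming of partially dominated boxes or the uniformity cuts sketched in (Kuhn and Ruzika, 2014, Section 6), since both introduce further cuts. Finally, our instances are finite, depend on $\delta$ and produce extremely thin boxes. The corresponding exponents for linear or convex problems remain to be found.

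## References

Dächert, K. and Klamroth, K. (2015). A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *Journal of Global Optimization*, 61:643–676.

Dächert, K. and Teichert, K. (2020). An improved hyperboxing algorithm for calculating a Pareto front representation. arXiv:2003.14249.

Eichfelder, G. and Warnow, L. (2022). An approximation algorithm for multi-objective optimization problems using a box-coverage. *Journal of Global Optimization*, 83:329–357.

Hamacher, H. W., Pedersen, C. R., and Ruzika, S. (2007). Finding representative systems for discrete bicriterion optimization problems. *Operations Research Letters*, 35:336–344.

Jaszkiewicz, A. (2018). Improved quick hypervolume algorithm. *Computers & Operations Research*, 90:72–83.

Kuhn, T. and Ruzika, S. (2014). A coverage-based Box-Algorithm to compute a representation for optimization problems with three objective functions. Preprint of November 6, 2014, whose numbering we use. Journal version: *Journal of Global Optimization*, 67:581–600, 2017.

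Papadimitriou, C. H. and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st Annual Symposium on Foundations of Computer Science*, pages 86–92.

Sayın, S. (2000). Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Mathematical Programming*, 87:543–560.
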